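# One Cut Suffices: A Short Proof of the Load Bound for Two-Tier Byzantine-Tolerant Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Han, Sohn and Moon bounded from below the computational load needed to recover a sum of gradients exactly when both devices and edge servers are attacked. Their proof applies an earlier single-tier bound once across the cells and again inside every cell. We replace these applications by one attack on one cut of the network. The resulting proof takes three short paragraphs and invokes no earlier result. It covers every deterministic one-round scheme with a fixed data allocation, linear or not, that withstands $b_1$ corrupted messages at each edge server and $b_2$ at the parameter server. This class contains all schemes of the original theorem.**

## I. Introduction

In distributed learning at the wireless edge, devices compute gradients and report to edge servers (ESs). The ESs compute further gradients and report to a parameter server (PS). A Byzantine attack can falsify messages at either tier, so exact recovery of the full gradient requires redundant computation.

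For a single tier with $b$ Byzantine workers, Chen *et al.* [1] showed that every gradient must be computed at least $2b+1$ times. Han, Sohn and Moon [2, Theorem 1] derived a load bound for two tiers, together with a code, TiBroco, that attains it under suitable conditions on the cell sizes and overlaps. Their proof, the only earlier one we know of, has three steps:

1. Apply the single-tier bound with the cells as workers.
2. In each cell, remove the ES's own share from the combination that the cell must deliver, and apply the single-tier bound to the remainder.
3. Combine the resulting $L+1$ inequalities, where $L$ is the number of cells.

A self-contained version must also include the proof of the single-tier bound.

**Main contributions.** We prove the two-tier bound directly. If the load is too small, some gradient can be cut off from the PS by a set of messages that is the union of two permitted attacks. The PS cannot tell which of the two has occurred. The cut contains messages from both tiers, so it needs to be split only once.

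The single-tier theorem, the coding matrices and the intermediate decoding targets all drop out of the argument. The same proof therefore applies to nonlinear one-round schemes whose ESs decode nothing. We also show that the condition it extracts from the data allocation is sufficient when message lengths are unrestricted.

**Related works.** The bound is due to [2], and our counting step is a form of the count used there and in the gradient coding bound of Tandon *et al.* [3]. Confusing two inputs that differ in one gradient is the idea behind the single-tier bound of [1]. Splitting a cut between two adversaries is classical. It appears in Dolev's connectivity bound [4], in network error correction [5], and, in a form close to ours, in the proof of [6, Theorem 1]. Cut-set bounds for computing functions under link errors are studied in [7]. Our contribution is the choice of a cut that yields the two-tier bound in one step.

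Hierarchical converses are proved tier by tier in [8], [9] for stragglers, and in [10] for the communication load of linear schemes with adversaries. Interaction combined with local computation at the PS can reduce replication [11], but lies outside the model of [2] and of this paper.

**Notations.** We write $[n]=\{1,\dots,n\}$. The parameters $b_1,b_2$ are nonnegative integers.

## II. Coded Distributed Learning Model

### A. Background: Two-Tier Gradient Aggregation

The data consist of $k$ partitions with gradients $\mathbf g_1,\dots,\mathbf g_k\in\mathbb R^d$. The *input* is the arbitrary matrix $\mathbf G=[\mathbf g_1,\dots,\mathbf g_k]^T$, and the PS wants $\sum_j\mathbf g_j$. Cell $i\in[L]$ consists of ES $i$ and $f_i$ devices, where $\sum_i f_i>0$. A device may belong to several cells and is counted in each.

**Definition 1.** *In a scheme with loads $(r_s,r_w)$, each ES computes a fixed set of at most $r_s$ gradients, and each device a fixed set of at most $r_w$. Each device sends each of its ESs a function of the gradients it computes. Each ES sends the PS a function of the gradients it computes and the messages it receives. The PS outputs a function of the $L$ messages it receives.*

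A broadcast counts as one message for each receiving ES.

**Definition 2.** *A set of messages is admissible if it contains at most $b_1$ of the messages entering each ES and at most $b_2$ of those entering the PS. A scheme is tolerant if, for every input, the PS outputs $\sum_j\mathbf g_j$ whenever the messages in an admissible set are replaced by arbitrary values.*

### B. The Schemes of Han, Sohn and Moon

In [2], a scheme is a tuple $(\mathbf A,S,\{\mathbf B^{(i)}\},\{\mathbf c^{(i)}\},\{Q_i\})$. The devices of cell $i$ send the rows of $\mathbf B^{(i)}\mathbf G$, and ES $i$ computes $\mathbf c^{(i)}\mathbf G$. Each row of $\mathbf B^{(i)}$ has $r_w$ nonzero entries, and $\mathbf c^{(i)}$ has $r_s$. Let $\mathbf a_i$ be row $i$ of $\mathbf A$. Tolerating $b_1$ Byzantine devices and $b_2$ Byzantine ESs in the system means there that

$$Q_i(\mathbf B^{(i)}\mathbf G+\mathbf M^{(i)})+\mathbf c^{(i)}\mathbf G=\mathbf a_i\mathbf G\quad (i\in[L]),\tag{1}$$

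$$S(\mathbf A\mathbf G+\mathbf N)=\sum_j\mathbf g_j^T,\tag{2}$$

for all $\mathbf G$, all $\mathbf M^{(i)}$ with at most $b_1$ nonzero rows, and all $\mathbf N$ with at most $b_2$ nonzero rows. See equations (3) and (4) and the last paragraph of Section II-B in [2]. Each instance of (1) involves only one cell, so the requirement is the same whether $b_1$ is counted per cell or over the whole system.

Every such scheme is tolerant. Under an admissible attack, (1) shows that ES $i$ still produces $\mathbf a_i\mathbf G$, and (2) then gives the correct output.

## III. Theoretical Guarantee

### A. Fundamental Lower Bound

The following statement contains Theorem 1 of [2].

**Theorem 1.** *Every tolerant scheme with loads $(r_s,r_w)$, and in particular every scheme satisfying (1) and (2), has*

$$r_w\ \ge\ \frac{(2b_1+1)\{k(2b_2+1)-r_sL\}}{\sum_{i=1}^L f_i}.\tag{3}$$

*Proof:* Say that a cell *covers* $j\in[k]$ if its ES computes $\mathbf g_j$ or at least $2b_1+1$ of its devices do. Cell $i$ covers at most $r_s+f_ir_w/(2b_1+1)$ indices. If (3) fails, these numbers sum to less than $k(2b_2+1)$, so some $j$ is covered by at most $2b_2$ cells.

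In each cell that covers $j$, mark the message of the ES. In each other cell, mark the messages that the ES receives from devices computing $\mathbf g_j$. At most $2b_2$ marked messages enter the PS and at most $2b_1$ enter any ES. Hence the marked messages split into two admissible sets $X_0$ and $X_1$.

Take inputs $\mathbf G_0,\mathbf G_1$ that differ in $\mathbf g_j$ and nowhere else. Run the scheme on each, in both runs forcing $X_0$ to its attack-free values under $\mathbf G_0$ and $X_1$ to its attack-free values under $\mathbf G_1$. No marked message feeds into another, so this alters only $X_1$ on input $\mathbf G_0$ and only $X_0$ on input $\mathbf G_1$. Both attacks are therefore admissible. Every path from a node computing $\mathbf g_j$ to the PS uses a marked message, so the PS receives the same messages in both runs. The two gradient sums differ, so one output is wrong. ■

### B. A Scheme Matching the Covering Condition

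The rest of the paper is not needed for Theorem 1. We first show that the attack above is the only obstruction when messages may be long.

**Theorem 2.** *Fix the gradients computed by each node, and allow messages of any length. A tolerant scheme with this allocation exists if and only if every $j\in[k]$ is covered by at least $2b_2+1$ cells.*

*Proof:* The last two paragraphs of the preceding proof give necessity. For sufficiency, let each device broadcast all the gradients it computes. If cell $i$ covers $j$, then ES $i$ either computes $\mathbf g_j$ or receives at least $2b_1+1$ copies of it. At most $b_1$ copies are wrong, so a majority vote recovers $\mathbf g_j$. Each ES forwards the gradients its cell covers. The PS receives at least $2b_2+1$ copies of each $\mathbf g_j$, at most $b_2$ of them wrong. It takes majorities and adds the results. ■

Theorem 2 does not replace the construction of [2], in which each node sends a single $d$-dimensional vector.

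### C. Role of the Attack Model

Theorem 1 of [2] has to be read with its decoding requirement (1), on which the original proof also relies. If (1) is dropped and one merely limits the number of Byzantine devices, per cell or overall, the bound can fail.

For example, take $k=1$, $b_1=1$, $b_2=2$, $r_s=0$ and $r_w=1$, with eight cells and seven devices. Device $m\in[7]$ belongs to cells $m$ and $8$ and broadcasts $\mathbf g_1$. ES $m$ forwards what it hears, and the PS takes the majority of these seven values.

All devices lie in cell $8$, so under either way of counting at most one is Byzantine. At most three of the seven values are then wrong, and the PS is always correct. Yet (3) would require $r_w\ge 15/14$. This scheme satisfies neither (1) nor Definition 2, since a single corrupted message misleads each of the first seven ESs.

## IV. Conclusion

The two-tier load bound of Han, Sohn and Moon follows from one count and one cut. The count finds a gradient covered by too few cells, and the cut hides its value from the PS. The argument is self-contained and holds for all deterministic one-round schemes that are tolerant in the sense of Definition 2.
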